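\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quantization or Misinformation: A Greedy Test for Signaling Games with an Estimating Receiver and Distinct Source Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who commits to a signaling policy may reveal a finite source, quantize it, or randomize. For a receiver that maximizes the probability of estimating the source correctly, Kaz{\i}kl{\i}, Gezici and Y\"uksel characterized when randomization is needed. Their conditions presuppose that a best deterministic policy is known and, unless that policy is fully revealing, range over exponentially many posteriors. We remove both requirements for sources whose $M$ symbols have distinct probabilities. One greedy pass through the symbols produces a quantizer, and $M$ explicit inequalities either certify that it is an equilibrium or show that no deterministic policy is. The test takes $O(M^2)$ operations and uses only the ranking of the probabilities, although computing the best deterministic payoff is NP-hard on the same class. The greedy construction extends to general receiver payoffs under an ordering condition. If pairs of symbols may be equiprobable, deciding whether a deterministic equilibrium exists becomes NP-complete. For the estimating receiver, we use the test to find all sender payoffs that need randomization at no prior. For the same receiver, with distinct probabilities and independent uniform sender payoffs, we show that a deterministic equilibrium exists with probability $\exp(-(3^{1/3}+o(1))(M\ln M)^{2/3})$, and that it then typically has about $(3M^2/\ln M)^{1/3}$ bins.
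\end{abstract}

\section{Introduction and Related Works}

When an encoder and a decoder pursue one objective over a noiseless channel, nothing is lost by transmitting the source itself \cite{Bla}. Once their objectives differ, the form of the encoder becomes part of the question. In the simultaneous-move game of Crawford and Sobel \cite{CS}, a biased sender quantizes a continuous source. In the Bayesian persuasion game of Kamenica and Gentzkow \cite{KG}, the sender commits first and can often do better than every quantizer by randomizing.

Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} interpret quantization as information hiding and randomization as misinformation. They ask which one occurs when the receiver estimates a source with $M$ values. Their answer \cite[Theorems~6--8]{KGY} has three cases, according to whether the best deterministic policy is fully revealing, noninformative, or a quantizer with several bins. The second case assumes a unique most likely symbol, and the third assumes distinct probabilities. To apply the answer, one must first find the best deterministic policy. In the last two cases, one then examines $2^M-M-1$ posteriors.

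We show that for distinct probabilities the first step is NP-hard and can be skipped. If any deterministic policy is an equilibrium, then a particular greedy quantizer is one, and $M$ inequalities decide the matter. This single test covers every instance to which the three theorems apply. It also extends to a class of general receiver payoffs, a direction left for future work in \cite{KGY}.

The closest general result is due to Kamenica and Lin \cite{KL}. They prove that, for generic payoffs, randomization is valuable exactly when commitment is. For a fixed action set $\Y$ and uniformly drawn payoffs of both players, they also show that the probability that neither is valuable tends to $|\Y|^{-|\Y|}$ as the source alphabet grows. Their equivalence does not construct the optimal partition. We use their perturbation argument in Lemma~\ref{lem:strict}. The works \cite{BM,DX} treat finite persuasion as a linear program, and \cite{DK} develops its duality in terms of prices on the states. The program gives the equilibrium payoff in polynomial time. It does not by itself decide whether one of its optimal solutions is deterministic, as Theorem~\ref{thm:ties} shows. The work in \cite{KCW} characterizes optimal full disclosure for receivers with single-peaked payoffs in a one-dimensional action.

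For an estimating receiver and a uniform source, Deori and Kulkarni \cite{DeK2} give the linear program and its dual, and solve it for several graph families. Their earlier work \cite{DeK1} describes deterministic equilibria by clique covers in a prior-free model with adversarial tie breaking. With a uniform source, the program is the usual relaxation of an uncapacitated facility location problem \cite{CNW}. Goemans and Skutella \cite{GS} show that testing the tightness of facility location relaxations is NP-complete, and our hardness result for tied probabilities is of the same kind. Finally, our greedy pass is the construction of the unique stable set of an acyclic relation due to von Neumann and Morgenstern \cite{vNM}. The new point is that this construction determines the payoff of every deterministic equilibrium at every symbol when the probabilities are distinct.

\section{Problem Formulation}

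The source $X$ takes values in $\X=\{0,\dots,M-1\}$, $M\ge2$, with probabilities $\pi_x>0$. The sender commits to a possibly randomized encoding policy with any finite message set. The receiver observes the message and chooses an action $Y$ from a finite set $\Y$. The two players maximize $\E[u^s(X,Y)]$ and $\E[u^r(X,Y)]$, respectively. We abbreviate $u^s$ to $u$ and write $t^+=\max\{t,0\}$.

\begin{assumption}
Among its best responses, the receiver chooses one that is best for the sender.
\end{assumption}

The unnormalized posteriors at which $y$ is a best response form the convex cone
\[
C_y=\Big\{q\in\mathbb{R}_+^{\X}:\ \sum_x q(x)\big(u^r(x,y)-u^r(x,y')\big)\ge0\ \text{ for all }y'\in\Y\Big\}.
\]
A joint distribution $p$ on $\X\times\Y$ with first marginal $\pi$ is \emph{obedient} if $p(\cdot,y)\in C_y$ for all $y$. Messages that induce the same action can be merged, so the sender's Stackelberg equilibrium payoff is \cite{KG,BM,DX}
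\begin{equation}\label{eq:LP}
U^*=\max_{p\text{ obedient}}\ \sum_{x,y}p(x,y)u(x,y).
\end{equation}

\begin{definition}
A \emph{quantizer} is a map $\sigma:\X\to\Y$ for which $p_\sigma(x,y)=\pi_x\one\{\sigma(x)=y\}$ is obedient. Its \emph{bins} are the nonempty sets $\sigma^{-1}(y)$. It is \emph{strict} if the best response to each bin is unique. We put
\[
w^\sigma_x=u(x,\sigma(x)),\qquad U(\sigma)=\sum_x\pi_xw^\sigma_x,\qquad U^d=\max_{\sigma\text{ quantizer}} U(\sigma).
\]
An \emph{equilibrium quantizer} is one with $U(\sigma)=U^*$. \emph{Randomization is needed} if $U^d<U^*$.
\end{definition}

Every deterministic policy, followed by the receiver's response, gives a quantizer. Conversely, announcing the bin of a quantizer $\sigma$ earns at least $U(\sigma)$. Thus $U^d$ is the best payoff of a deterministic policy, with the fully revealing and noninformative policies included.

\begin{definition}
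The receiver is \emph{estimating} if $\Y=\X$ and $u^r(x,y)=\one\{x=y\}$. For a given prior, we then label the symbols so that $\pi_0\ge\dots\ge\pi_{M-1}$.
\end{definition}

For this receiver, $C_y=\{q\ge0:q(x)\le q(y)\text{ for all }x\}$. Hence $\sigma$ is a quantizer if and only if
\begin{equation}\label{eq:quant}
\sigma(\sigma(x))=\sigma(x)\quad\text{and}\quad\pi_{\sigma(x)}\ge\pi_x\qquad\text{for all }x.
\end{equation}
It is strict if and only if $\pi_{\sigma(x)}>\pi_x$ whenever $\sigma(x)\ne x$. The next definition isolates the property of this receiver that our construction uses.

\begin{definition}
The pair $(u^r,\pi)$ is \emph{ordered} if each event $\{X=x\}$ has a unique best response $b(x)$, and $b(\min B)$ is a best response to $\{X\in B\}$ for every nonempty $B\subseteq\X$. It is \emph{strictly ordered} if $b(\min B)$ is always the only best response.
\end{definition}

\begin{remark}
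By considering the least favorable set $B$ with minimum $x$, one sees that strict ordering is equivalent to
\[
\pi_x\big(u^r(x,b(x))-u^r(x,y)\big)>\sum_{z>x}\pi_z\big(u^r(z,y)-u^r(z,b(x))\big)^+\qquad\text{for all }x\text{ and }y\ne b(x).
\]
An estimating receiver is always ordered. It is strictly ordered when the probabilities are distinct, and so is every sufficiently small perturbation of it. Moreover, \emph{any} receiver with a unique best response to each symbol is strictly ordered once $\max_x\pi_{x+1}/\pi_x$ is small enough.
\end{remark}

{\bf Contributions.}
\begin{itemize}
\item Theorem~\ref{thm:ordered} shows that for strictly ordered pairs, a deterministic equilibrium exists if and only if the greedy quantizer is one. Theorem~\ref{thm:main}, our main result, turns this into $M$ explicit inequalities for an estimating receiver with distinct probabilities. In the same setting, Theorem~\ref{thm:gain} bounds the gain from randomization on both sides.
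\item Theorem~\ref{thm:all} determines, for an estimating receiver, all sender payoffs for which no prior requires randomization.
\item Theorems~\ref{thm:ties} and~\ref{thm:regular} treat tied probabilities and receivers that are not ordered. They give algorithms under further restrictions and prove NP-hardness without them.
\item Theorem~\ref{thm:random} finds the logarithmic asymptotics of the probability of a deterministic equilibrium, and its typical number of bins, for an estimating receiver, distinct probabilities and independent uniform sender payoffs.
\end{itemize}

\section{Preliminaries}

Call $w\in\mathbb{R}^{\X}$ a \emph{price vector} if
\begin{equation}\label{eq:price}
\sum_xq(x)\big(u(x,y)-w_x\big)\le0\qquad\text{for all }y\in\Y\text{ and }q\in C_y.
\end{equation}
The first lemma is linear programming duality for \eqref{eq:LP}; see \cite{DK} for the general theory. In all statements about polynomial time, the data are rational numbers written in binary.

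\begin{lemma}\label{lem:dual}
Every price vector satisfies $\sum_x\pi_xw_x\ge U^*$. A price vector attaining equality, called optimal, exists and can be computed in polynomial time.
\end{lemma}

The next lemma expresses the perturbation argument of \cite{KL} through prices. A similar perturbation appears in \cite[Theorem~7]{KGY}.

\begin{lemma}\label{lem:strict}
A strict quantizer $\sigma$ is an equilibrium quantizer if and only if $w^\sigma$ is a price vector. In that case $w^\sigma$ is the only optimal price vector.
\end{lemma}
\begin{proof}See Appendix~\ref{app:strict}.\end{proof}

For an estimating receiver, \eqref{eq:price} takes the condensed form familiar from facility location \cite{CNW}. Put
\begin{equation}\label{eq:d}
d_y(w)=u(y,y)-w_y+\sum_{x\ne y}\big(u(x,y)-w_x\big)^+=\max_{A\subseteq\X:\,y\in A}\ \sum_{x\in A}\big(u(x,y)-w_x\big).
\end{equation}

\begin{lemma}\label{lem:d}
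For an estimating receiver, $w$ is a price vector if and only if $d_y(w)\le0$ for all $y$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:d}.\end{proof}

\section{Structure of the Equilibrium}

\subsection{A Greedy Procedure for Ordered Receivers}

Lemma~\ref{lem:strict} tests one given quantizer, but there can be exponentially many. Algorithm~\ref{alg} selects a single candidate. It visits the symbols in order. A symbol joins an existing bin if the sender strictly prefers this to revealing it. Otherwise it receives the action $b(x)$, which becomes available to later symbols.

\begin{algorithm}
\caption{The greedy quantizer $\sigma^g$ and its payoff vector $v$.}\label{alg}
\begin{algorithmic}
\STATE $S\gets\emptyset$
\FOR{$x=0,1,\dots,M-1$}
\STATE $v_x\gets\max\{u(x,b(z)):z\in S\cup\{x\}\}$
\IF{$v_x=u(x,b(x))$}
\STATE $\sigma^g(x)\gets b(x)$ and $S\gets S\cup\{x\}$
\ELSE
\STATE $\sigma^g(x)\gets b(z)$ for some $z\in S$ with $u(x,b(z))=v_x$
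\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ordered}
Let $(u^r,\pi)$ be ordered and let the sender's payoff be arbitrary.
\begin{enumerate}
\item[(i)] The map $\sigma^g$ is a quantizer. If $v$ is a price vector, then $\sigma^g$ is an equilibrium quantizer.
\item[(ii)] If a strict quantizer $\sigma$ is an equilibrium quantizer, then $w^\sigma=v$ and $v$ is a price vector.
\end{enumerate}
In particular, for a strictly ordered pair, randomization is needed if and only if $v$ is not a price vector.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ordered}.\end{proof}

Checking \eqref{eq:price} takes one linear program in $M$ variables per action. For an estimating receiver, no optimization is left.

\subsection{Explicit Conditions for an Estimating Receiver}

Here $b(x)=x$, and Algorithm~\ref{alg} becomes the recursion
\begin{equation}\label{eq:rec}
v_x=\max\Big(\{u(x,x)\}\cup\{u(x,z):z<x,\ v_z=u(z,z)\}\Big),\qquad x=0,\dots,M-1.
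\end{equation}

\begin{theorem}\label{thm:main}
Let the receiver be estimating and let $\pi_0>\dots>\pi_{M-1}$. A deterministic equilibrium exists if and only if
\begin{equation}\label{eq:test}
u(y,y)+\sum_{x\ne y}\big(u(x,y)-v_x\big)^+\le v_y\qquad\text{for all }y\in\X.
\end{equation}
This can be checked with $O(M^2)$ arithmetic operations and comparisons. If \eqref{eq:test} holds, then:
\begin{enumerate}
\item[(i)] $U^*=\sum_x\pi_xv_x$, and the equilibrium quantizers are exactly the maps $\sigma$ with $\sigma(\sigma(x))=\sigma(x)\le x$ and $u(x,\sigma(x))=v_x$ for all $x$.
\item[(ii)] Full revelation is an equilibrium if and only if $v_x=u(x,x)$ for all $x$. The noninformative policy is an equilibrium if and only if $v_x=u(x,0)$ for all $x$.
\end{enumerate}
For a prior with ties, \eqref{eq:test} remains sufficient for a deterministic equilibrium. It is also necessary whenever $U^d$ is attained by a strict quantizer.
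\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Under the hypotheses of each of \cite[Theorems~6--8]{KGY}, the best deterministic policy is a strict quantizer. Hence \eqref{eq:test} decides every instance covered there, including those with ties. It does so without knowledge of that policy, and the prior enters only through the ranking of the symbols.
\end{remark}

\begin{remark}
When the test fails, the greedy quantizer need not be the best quantizer. Let $\pi=(0.4,0.3,0.2,0.1)$, $u(x,0)=0$ for all $x$, $u(2,1)=1$ and $u(3,1)=2$, with all other entries equal to $-1$. Then $v=0$ and $\sigma^g$ is noninformative, while the bins $\{0\},\{1,2,3\}$ earn $0.1$. Since $d_1(v)=2$, Theorem~\ref{thm:main} shows that randomization beats this and every other quantizer.

This example satisfies the one-symbol and two-symbol conditions that \cite[Lemma~4]{KGY} states to be sufficient for the noninformative policy to be the best deterministic one. That sufficiency claim therefore fails. The example does not contradict \cite[Theorems~6--8]{KGY}, which take the best deterministic policy as given. Our proofs use none of these statements.
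\end{remark}

The test also controls the size of the gain. Let $\rho$ be the distance, in the maximum norm on entries, from $u$ to the set of payoff matrices that pass the test \eqref{eq:rec}--\eqref{eq:test}.

\begin{theorem}\label{thm:gain}
Let the receiver be estimating, let $\pi_0>\dots>\pi_{M-1}$, and put $\delta=\min_{x\in\X}(\pi_x-\pi_{x+1})$ with $\pi_M=0$. Then
\[
2\delta\rho\le U^*-U^d\le2\rho.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:gain}.\end{proof}

\subsection{Payoffs for Which No Prior Requires Randomization}

Write $a_{xy}=u(x,y)-u(x,x)$ for the sender's gain when $x$ is decoded as $y$.

\begin{theorem}\label{thm:all}
For an estimating receiver, a deterministic equilibrium exists at every prior with full support if and only if $\X$ can be partitioned into blocks such that:
\begin{enumerate}
\item[(i)] for each block $B$ there is $c_B>0$ with $a_{xy}=c_B$ for all distinct $x,y\in B$;
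\item[(ii)] $a_{xy}\le0$ whenever $x$ and $y$ lie in different blocks.
\end{enumerate}
In that case, announcing the block of $X$ is an equilibrium policy at every such prior.
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

\begin{remark}
Inside a block the game is strategically zero-sum, and between blocks the sender weakly prefers the truth. The continuity hypothesis of \cite[Theorem~4]{KGY} leads there to payoffs for which $a_{xy}$ is one constant for all $x\ne y$. These are special cases in which there is a single block or all blocks are singletons.
\end{remark}

\subsection{Tied Probabilities and General Receivers}

We next examine what happens without strict ordering. Call a symbol \emph{tied} if another symbol has the same probability.

\begin{theorem}\label{thm:ties}
Let the receiver be estimating.
\begin{enumerate}
\item[(i)] The set of equilibrium quantizers depends on $\pi$ only through the signs of the differences $\pi_x-\pi_y$. With $t$ tied symbols, one can find an equilibrium quantizer, or decide that none exists, in time $2^t$ times a polynomial in the input size.
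\item[(ii)] Deciding whether $U^d=U^*$ is NP-complete, even if $u$ takes values in $\{0,1,2\}$ and no three symbols have the same probability.
\item[(iii)] Computing $U^d$ is NP-hard, even if $u$ takes values in $\{0,1,2\}$ and all probabilities are distinct.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ties}.\end{proof}

Call a general pair $(u^r,\pi)$ \emph{regular} if every nonempty event $\{X\in B\}$ has a unique best response. For each prior, this holds for almost all $u^r$ \cite{KL}. The following result shows that regularity alone cannot replace strict ordering in a polynomial-time test, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:regular}
For regular pairs, whether $U^d=U^*$ can be decided in polynomial time if $u(x,\cdot)$ is injective for every $x$. Without injectivity the problem is NP-hard, even for regular pairs with three actions, a uniform prior, and a sender payoff that depends only on the action.
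\end{theorem}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

\subsection{Random Sender Payoffs}

Following \cite{KL}, we measure how common deterministic equilibria are by drawing payoffs uniformly. In contrast to that work, the receiver's payoff is fixed and the number of actions grows with the source alphabet.

\begin{theorem}\label{thm:random}
Let the receiver be estimating, let the source probabilities be distinct, and let the $M^2$ entries of $u$ be independent and uniform on $[0,1]$. The probability $P_M$ that a deterministic equilibrium exists does not depend on the prior, and
\[
\ln P_M=-\big(3^{1/3}+o(1)\big)(M\ln M)^{2/3}\qquad\text{as }M\to\infty.
\]
Conditionally on existence, the equilibrium quantizer is almost surely unique, and its number of bins $K$ satisfies $K/(3M^2/\ln M)^{1/3}\to1$ in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{app:random}.\end{proof}

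\begin{remark}
Full revelation is an equilibrium with probability $M^{-M}$, which is far smaller than $P_M$. In this model, a large game almost always requires randomization. When it does not, the equilibrium quantizer is almost never fully revealing or noninformative.
\end{remark}

\section{Explicit Conditions for Binary and Ternary Settings}

Subtracting $u(x,x)$ from row $x$ lowers the payoff of every policy by the same constant. We may therefore apply Theorem~\ref{thm:main} to the matrix $(a_{xy})$. The inequality \eqref{eq:test} for $y=0$ always holds.

\subsection{Binary Setting}

Here $v=(0,a_{10}^+)$, and one inequality remains.

\begin{corollary}
For an estimating receiver with $M=2$ and $\pi_0>\pi_1$, randomization is needed if and only if $a_{01}>a_{10}^+$.
\end{corollary}

This agrees with \cite[Corollary~1]{KGY} and also covers the boundary case $a_{10}=0<a_{01}$.

\subsection{Ternary Setting}

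If $a_{10}\le0$, then $v=(0,0,\max\{0,a_{20},a_{21}\})$. Otherwise $v=(0,a_{10},a_{20}^+)$. Substitution in \eqref{eq:test} gives the following.

\begin{corollary}
For an estimating receiver with $M=3$ and $\pi_0>\pi_1>\pi_2$, a deterministic equilibrium exists if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $a_{10}\le0$, \ $a_{01}\le0$, \ and \ $a_{02}^++a_{12}^+\le\max\{0,a_{20},a_{21}\}$;
\item[(ii)] $a_{10}>0$, \ $a_{01}^++(a_{21}-a_{20}^+)^+\le a_{10}$, \ and \ $a_{02}^++(a_{12}-a_{10})^+\le a_{20}^+$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For an estimating receiver and distinct source probabilities, one recursion and $M$ inequalities decide whether the sender needs to randomize, and they identify all deterministic equilibria. The recursion extends to strictly ordered receivers. With tied probabilities, or with receivers that are only regular, the question is NP-hard in general. We have not given a closed form for the randomized equilibrium when the test fails; it is computed from \eqref{eq:LP}. Analogues of Theorem~\ref{thm:all} for general receivers and of Theorem~\ref{thm:random} for a uniform source are left open.

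\appendix

\subsection{Proof of Lemma~\ref{lem:strict}}\label{app:strict}

If $w^\sigma$ is a price vector, Lemma~\ref{lem:dual} gives $U^*\le\sum_x\pi_xw^\sigma_x=U(\sigma)$.

Conversely, let $U(\sigma)=U^*$. Since $\sigma$ is strict and $\pi$ is positive, $\pi$ has an open neighborhood $\mathcal N\subseteq\mathbb{R}^{\X}$ such that, for all $\pi'\in\mathcal N$ and all $y$, the vector $x\mapsto\pi'_x\one\{\sigma(x)=y\}$ lies in $C_y$. Take $y\in\Y$, $q\in C_y$, and $\epsilon>0$ with $\pi-\epsilon q\in\mathcal N$. Define
\begin{equation}\label{eq:perturb}
p(x,y')=\big(\pi_x-\epsilon q(x)\big)\one\{\sigma(x)=y'\}+\epsilon q(x)\one\{y'=y\}.
\end{equation}
The first marginal of $p$ is $\pi$, and column $y'$ is a sum of two elements of $C_{y'}$. So $p$ is obedient. Its payoff is
\begin{equation}\label{eq:perturbpay}
U(\sigma)+\epsilon\sum_xq(x)\big(u(x,y)-w^\sigma_x\big).
\end{equation}
This is at most $U^*=U(\sigma)$, which proves \eqref{eq:price} for $w^\sigma$.

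Now let $w$ be any optimal price vector. Summing \eqref{eq:price} over the bins gives $\sum_x\pi'_x(w_x-w^\sigma_x)\ge0$ for all $\pi'\in\mathcal N$, with equality at $\pi'=\pi$. A linear function with a local minimum is zero, so $w=w^\sigma$.

\subsection{Proof of Lemma~\ref{lem:d}}\label{app:d}

For $q\in C_y$ we have $0\le q(x)\le q(y)$, so $\sum_xq(x)(u(x,y)-w_x)\le q(y)d_y(w)$. This proves sufficiency. The indicator of a maximizing set in \eqref{eq:d} lies in $C_y$, which proves necessity.

\subsection{Proof of Theorem~\ref{thm:ordered}}\label{app:ordered}

(i) Let $B$ be the bin of an action $y$ under $\sigma^g$, and let $x=\min B$. Suppose that $x$ was not added to $S$. Then $y=b(z)$ for some $z\in S$ with $z<x$. But $\sigma^g(z)=b(z)$, so $z\in B$, a contradiction. Hence $x$ was added to $S$, and $y=b(\min B)$ is a best response to $B$. Thus $\sigma^g$ is a quantizer, and $w^{\sigma^g}=v$ by construction. If $v$ is a price vector, Lemma~\ref{lem:dual} gives $U^*\le U(\sigma^g)$.

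(ii) By Lemma~\ref{lem:strict}, $w=w^\sigma$ is a price vector. Let $T=\{z:w_z=u(z,b(z))\}$, and let $e_x$ denote the unit vector at $x$. We establish three facts.

First, $w_x\ge u(x,b(x))$ for every $x$. This is \eqref{eq:price} with $q=e_x\in C_{b(x)}$.

Second, $w_x\ge u(x,b(z))$ for every $x$ and every $z\in T$. Indeed, $b(z)$ is the unique best response to $z$, so $e_z+\epsilon e_x\in C_{b(z)}$ for small $\epsilon>0$. Then \eqref{eq:price} gives
\[
\big(u(z,b(z))-w_z\big)+\epsilon\big(u(x,b(z))-w_x\big)\le0,
\]
and the first term is zero.

Third, for every $x$ there is $z\in T$ with $z\le x$ and $w_x=u(x,b(z))$. Take $z$ to be the minimum of the bin of $x$. The action $b(z)$ is a best response to this bin because the pair is ordered, and $\sigma(x)$ is the only best response because $\sigma$ is strict. Hence $\sigma(x)=\sigma(z)=b(z)$, which gives both $z\in T$ and $w_x=u(x,b(z))$.

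Together, these facts yield
\[
w_x=\max\big\{u(x,b(z)):z\in(T\cap\{0,\dots,x-1\})\cup\{x\}\big\}.
\]
Suppose that $S=T\cap\{0,\dots,x-1\}$ when Algorithm~\ref{alg} reaches $x$, as is true for $x=0$. Then $v_x=w_x$, and $x$ is added to $S$ exactly when $x\in T$. By induction, $v=w$.

For a strictly ordered pair every quantizer is strict, so the last assertion follows from (i) and (ii).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:d}, \eqref{eq:test} says that $v$ is a price vector. An estimating receiver is ordered at every sorted prior, so Theorem~\ref{thm:ordered}(i) gives sufficiency and $U^*=\sum_x\pi_xv_x$. If $U^d=U^*$ and a strict quantizer attains $U^d$, Theorem~\ref{thm:ordered}(ii) gives \eqref{eq:test}.

For distinct probabilities, every quantizer is strict, and \eqref{eq:quant} reads $\sigma(\sigma(x))=\sigma(x)\le x$. Under \eqref{eq:test}, a quantizer with $w^\sigma=v$ earns $U^*$, and by Theorem~\ref{thm:ordered}(ii) no other quantizer does. This proves (i). Part (ii) is (i) applied to the identity map and to the constant map $0$. Finally, \eqref{eq:rec} and \eqref{eq:test} each consist of $M$ expressions with $O(M)$ terms.

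\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

Both $U^*$ and $U^d$ are $1$-Lipschitz functions of $u$ in the maximum norm. They agree on matrices that pass the test, which gives the upper bound.

For the lower bound, let $\sigma$ attain $U^d$ and put $\eta=(U^*-U^d)/\delta$. For $y\in A\subseteq\X$, the vector $\pi-\delta\one_A$ is nonnegative and nonincreasing in $x$. Hence \eqref{eq:perturb} with $q=\one_A$ and $\epsilon=\delta$ is obedient, and \eqref{eq:perturbpay} gives
\begin{equation}\label{eq:eta}
\sum_{x\in A}\big(u(x,y)-w^\sigma_x\big)\le\eta.
\end{equation}
Define $u'(x,y)=u(x,y)-\eta\one\{y\ne\sigma(x)\}$. The sum $\sum_{x\in A}(u'(x,y)-w^\sigma_x)$ is zero if $\sigma$ maps all of $A$ to $y$. Otherwise it is at most zero by \eqref{eq:eta}. By Lemma~\ref{lem:d}, $w^\sigma$ is a price vector for $u'$. Since $u'(x,\sigma(x))=w^\sigma_x$, the quantizer $\sigma$ is an equilibrium quantizer for $u'$, and hence for $u'+\eta/2$. By Theorem~\ref{thm:main}, the latter matrix passes the test. Its distance from $u$ is $\eta/2$, so $\rho\le\eta/2$.

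\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

We may replace $u(x,y)$ by $a_{xy}$, so that the diagonal is zero.

Assume (i) and (ii), and sort the symbols according to any given prior. By induction, Algorithm~\ref{alg} adds to $S$ exactly the first symbol of each block. That symbol has $v_x=0$. Every other symbol of its block $B$ is mapped to it and has $v_x=c_B$. If $y$ is first in its block, both sides of \eqref{eq:test} vanish. Otherwise, the only positive term on the left comes from the first symbol of the block, and it equals $c_B=v_y$. By Lemma~\ref{lem:d} and Theorem~\ref{thm:ordered}(i), announcing the block is an equilibrium policy.

Conversely, suppose that a deterministic equilibrium exists at every prior. Then \eqref{eq:test} holds for every ranking of the symbols. Rank $x$ first and $y$ second. Then $v_x=0$ and $v_y=a_{yx}^+$, and the inequality for $y$ gives $a_{xy}^+\le a_{yx}^+$. Exchanging $x$ and $y$ shows that
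\begin{equation}\label{eq:sym}
a_{xy}^+=a_{yx}^+.
\end{equation}
Now suppose that $a_{xy}>0$, and rank another symbol $z$ third. Since $a_{yx}>0$, the symbol $y$ is not added to $S$, so $v_z=a_{zx}^+$. The inequality for $y$ gives
\[
a_{xy}+\big(a_{zy}-a_{zx}^+\big)^+\le a_{yx}=a_{xy},
\]
and hence $a_{zy}^+\le a_{zx}^+$. Exchanging $x$ and $y$ again yields
\begin{equation}\label{eq:tri}
a_{zx}^+=a_{zy}^+\qquad\text{whenever }a_{xy}>0\text{ and }z\notin\{x,y\}.
\end{equation}
By \eqref{eq:sym} and \eqref{eq:tri}, the relation ``$x=y$ or $a_{xy}>0$'' is an equivalence relation. Its classes satisfy (ii). Within a class, \eqref{eq:sym} and \eqref{eq:tri} show that two pairs with a common element have the same value of $a$. Two disjoint pairs are linked by a third pair that meets both. This proves (i).

\subsection{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

(i) Let $\sigma$ be a quantizer and $w$ a price vector. For $y\in\sigma(\X)$ we have $p_\sigma(y,y)=\pi_y$. Splitting $w_x-u(x,y)$ into positive and negative parts gives
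\[
\sum_x\pi_xw_x-U(\sigma)=\sum_{y\in\sigma(\X)}\Big[-\pi_yd_y(w)+\sum_{x\ne y}\big(\pi_y-p_\sigma(x,y)\big)\big(u(x,y)-w_x\big)^++\sum_{x\ne y}p_\sigma(x,y)\big(w_x-u(x,y)\big)^+\Big].
\]
Every term on the right is nonnegative. They all vanish if and only if, for all $y\in\sigma(\X)$ and $x\ne y$:
\begin{enumerate}
\item[(a)] $d_y(w)=0$;
\item[(b)] $u(x,y)>w_x$ implies $\sigma(x)=y$ and $\pi_x=\pi_y$;
\item[(c)] $\sigma(x)=y$ implies $u(x,y)\ge w_x$.
\end{enumerate}
By Lemma~\ref{lem:dual}, $\sigma$ is an equilibrium quantizer if and only if (a)--(c) hold for some price vector. They then hold for every optimal one. The set of price vectors does not depend on $\pi$, while (a)--(c) and \eqref{eq:quant} involve only comparisons of probabilities. This proves the first claim.

For the algorithm, compute an optimal $w$, and let $Z$ be the set of untied symbols $y$ with $w_y=u(y,y)$. Let $\sigma$ be an equilibrium quantizer. By (a) and (b), every untied symbol in $\sigma(\X)$ lies in $Z$. If $x\in Z\setminus\sigma(\X)$, then (b) and (c) give $u(x,\sigma(x))=w_x=u(x,x)$. Resetting $\sigma(x)=x$ therefore preserves both \eqref{eq:quant} and the payoff.

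So if an equilibrium quantizer exists, there is one whose range is $Z\cup J$ for some set $J$ of tied symbols. A best quantizer with a prescribed range fixes the elements of that range and sends every other $x$ to a maximizer of $u(x,y)$ among the $y$ in the range with $\pi_y\ge\pi_x$. If some $x$ has no such $y$, the range is discarded. It remains to try the $2^t$ sets $J$ and compare the payoffs with $U^*$.

(ii) The problem is in NP, since a quantizer is a certificate and $U^*$ is computable in polynomial time. We reduce from satisfiability \cite{Karp}. Take a formula with $n$ variables and $m$ nonempty clauses. The symbols are the $2n$ literals and the $m$ clauses. Give clause $j$ weight $j$, give both literals of variable $i$ weight $2m+i$, and normalize to obtain $\pi$. No three probabilities coincide. Writing $\bar\ell$ for the negation of $\ell$, set $u(\ell,\bar\ell)=2$ for each literal and $u(c,\ell)=1$ whenever the clause $c$ contains $\ell$. All other entries are zero.

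The vector $w\equiv1$ has $d_\ell(w)=0$ and $d_c(w)=-1$, so $U^*\le1$. Let $p(\ell,\ell)=p(\ell,\bar\ell)=\pi_\ell/2$, and send each clause to one of its literals. This distribution is obedient because $\pi_\ell=\pi_{\bar\ell}$ and $\pi_c\le\pi_\ell/2$. Its payoff is $1$, so $U^*=1$.

Let $\sigma$ be a quantizer. By \eqref{eq:quant}, $\sigma(\ell)=\bar\ell$ forces $\sigma(\bar\ell)=\bar\ell$. Thus the two literals of a variable contribute at most $2\pi_\ell$ to $U(\sigma)$, with equality exactly when both are mapped to the same one of the two. Call that literal true. A clause $c$ contributes at most $\pi_c$, with equality exactly when $\sigma(c)$ is one of its literals. If $U(\sigma)=1$, all these bounds are attained. The literal $\sigma(c)$ is then fixed by $\sigma$ and hence true, so the formula is satisfiable. Conversely, given a satisfying assignment, map each pair to its true literal and each clause to one of its true literals. This is a quantizer with payoff $1$.

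(iii) We reduce from minimum vertex cover \cite{Karp}. Take a graph with $n$ vertices, $m$ edges and minimum cover size $\tau$. The symbols are $0$, then the vertices, then the edges, with
\[
\pi_x=\frac1M+\frac{M-1-2x}{8M^3},\qquad M=1+n+m.
\]
Set $u(i,0)=1$ for each vertex $i$ and $u(e,i)=2$ when $i$ is an endpoint of the edge $e$. All other entries are zero. Put $s(\sigma)=\sum_xu(x,\sigma(x))$.

If $J$ is the set of vertices fixed by a quantizer $\sigma$, then
\[
s(\sigma)\le n-|J|+2\,\#\{\text{edges meeting }J\}.
\]
For each $J$, equality is attained by fixing $J$, mapping each edge that meets $J$ to an endpoint in $J$, and mapping all other symbols to $0$. Adding an endpoint of an uncovered edge to $J$ increases the bound. Hence $\max_\sigma s(\sigma)=n+2m-\tau$. Moreover,
\[
|MU(\sigma)-s(\sigma)|\le2M\sum_x|\pi_x-1/M|\le\tfrac14 .
\]
So rounding $MU^d$ to the nearest integer determines $\tau$.

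\subsection{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

For a regular pair, every quantizer is strict. Compute an optimal price vector $w$. By Lemma~\ref{lem:strict}, every equilibrium quantizer satisfies $u(x,\sigma(x))=w_x$ for all $x$. Conversely, a quantizer with this property earns $U^*$. Under injectivity at most one map has the property, and it suffices to check whether that map is a quantizer.

For hardness we reduce from the partition problem \cite{Karp}, with positive integers $n_1,\dots,n_m$ of even sum $2N$. The symbols $1,\dots,m,\alpha,\beta$ are equiprobable, and the actions are $y_0,y_\alpha,y_\beta$. Both players get $0$ from $y_0$. The sender gets $1$ from the other two actions. For $\{s,s'\}=\{\alpha,\beta\}$, put
\[
u^r(i,y_s)=-2n_i,\qquad u^r(s,y_s)=2N+1,\qquad u^r(s',y_s)=-2N-2.
\]
For a nonempty set $B$, the sum $\sum_{x\in B}u^r(x,y_s)$ is negative unless $s\in B$ and $s'\notin B$. In that case it equals the odd number $2N+1-2n(B)$, where $n(B)$ is the sum of the integers indexed by $B$. Thus neither sum is zero and at most one is positive, so the pair is regular.

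Sending $s$ to $y_s$ and splitting each $i$ equally between $y_\alpha$ and $y_\beta$ is obedient, so $U^*=1$. A quantizer earns $1$ exactly when it has two bins that separate $\alpha$ from $\beta$ and each satisfy $n(B)\le N$. Such bins exist exactly when the integers split into two parts of sum $N$.

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

By Theorem~\ref{thm:main}, $P_M$ does not depend on the prior. Almost surely the entries of $u$ are distinct, and then the same theorem allows at most one equilibrium quantizer. Set $K=0$ if there is none.

\emph{Step 1: an exact formula.} Quantizers with $k$ bins correspond bijectively to partitions of $\X$ into $k$ blocks, each block being mapped to its minimum. Let $N_k$ be their number. Fix such a quantizer $\sigma$, with range $R$, and put $W_x=\max_{y\in R}u(x,y)$.

By Lemmas~\ref{lem:strict} and~\ref{lem:d}, $\sigma$ is an equilibrium quantizer if and only if $d_y(w^\sigma)\le0$ for all $y$. The conditions for $y\in R$ say that $u(x,\sigma(x))=W_x$ for all $x$. This event has probability $k^{-M}$. It is independent of $W$ and of the columns outside $R$, because the position of the maximum of independent uniform variables is independent of its value. On this event, the remaining conditions are
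\[
F_R=\{d_y(W)\le0\text{ for all }y\notin R\}.
\]
By symmetry, $f_k=\mathbb P(F_R)$ depends on $R$ only through $k$. Therefore
\begin{equation}\label{eq:exact}
\mathbb P(K=k)=N_kk^{-M}f_k,\qquad1\le k\le M.
\end{equation}
Enlarging $R$ can only increase $W$ and remove conditions, so $f_k$ is nondecreasing in $k$. Also, $k!\,N_kk^{-M}$ is the probability that a uniform random map from $\X$ to a set of size $k$ is onto. Hence
\begin{equation}\label{eq:stir}
\frac{1-ke^{-M/k}}{k!}\le N_kk^{-M}\le\frac1{k!}.
\end{equation}

\emph{Step 2: the size of $f_k$.} Let $\kappa=M^{2/3}(\ln M)^{-1/3}$. We show that
\begin{equation}\label{eq:fk}
\ln f_k=-(1+o(1))M^2/k^2\qquad\text{uniformly for }\kappa/2\le k\le3\kappa.
\end{equation}
In this range, $M/k^2\to0$, $(k\ln M)/M\to0$ and $M^2/k^2\to\infty$. The variables $\xi_x=1-W_x$ are independent, with
\[
\mathbb P(\xi_x>s)\le e^{-ks},\qquad\E\,\xi_x^j=\frac{j!}{(k+1)\cdots(k+j)}.
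\]
For $y\notin R$, put $H_y=\sum_{x\ne y}(u(x,y)-W_x)^+$. The condition $d_y(W)\le0$ reads $u(y,y)\le W_y-H_y$. Given $W$, these conditions concern different columns and are independent. Thus
\begin{equation}\label{eq:prod}
f_k=\E\prod_{y\notin R}\E\big[(W_y-H_y)^+\,\big|\,W\big].
\end{equation}

For the lower bound, let $\mu=\frac12\sum_x\xi_x^2$. Since $\E[H_y\mid W]\le\mu$, the factor for $y$ in \eqref{eq:prod} is at least $1-\xi_y-\mu$. We have $\E\mu\le M/k^2$ and $\operatorname{Var}\mu\le6M/k^4$. By Chebyshev's inequality and a union bound, the inequalities
\[
\mu\le(1+M^{-1/4})\frac M{k^2},\qquad\max_x\xi_x\le\frac{2\ln M}k
\]
hold together with probability at least $1-6M^{-1/2}-M^{-1}$. On this event, every factor is at least $1-\theta$, where $\theta=(1+o(1))M/k^2$ is the sum of the two bounds. So for large $M$,
\[
f_k\ge\tfrac12(1-\theta)^M=\exp\big(-(1+o(1))M^2/k^2\big).
\]

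For the upper bound, use $(W_y-H_y)^+\le e^{-H_y}$. With $\phi(s)=e^{-s}-1+s$, integration gives
\[
\E\big[e^{-(u(x,y)-W_x)^+}\,\big|\,W\big]=1-\phi(\xi_x)\le e^{-\phi(\xi_x)}\qquad(y\notin R).
\]
Each $x$ occurs in at least $n=M-k-1$ of the sums $H_y$ with $y\notin R$. Hence $f_k\le(\E e^{-n\phi(\xi_0)})^M$. From $s^2/2-s^3/6\le\phi(s)\le s^2/2$ we obtain
\[
\E\phi(\xi_0)\ge\frac1{(k+1)(k+3)},\qquad\E\big[\phi(\xi_0)^2\big]\le\frac6{k^4}.
\]
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, it follows that
\[
\ln f_k\le-\frac{Mn}{(k+1)(k+3)}+\frac{3Mn^2}{k^4}=-(1+o(1))\frac{M^2}{k^2}.
\]
This proves \eqref{eq:fk}.

\emph{Step 3: summation over $k$.} Let $L=(M\ln M)^{2/3}=\kappa\ln M=M^2/\kappa^2$. For $k=t\kappa$ with $t\in[1/2,3]$, Stirling's formula gives $\ln k!=(2t/3+o(1))L$. By \eqref{eq:exact}--\eqref{eq:fk}, uniformly in this range,
\[
\ln\mathbb P(K=k)=-\Big(\frac{2t}3+\frac1{t^2}+o(1)\Big)L.
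\]
The function $2t/3+t^{-2}$ has its unique minimum at $t=3^{1/3}$, where its value is $3^{1/3}<2$.

For $1\le k<\kappa/2$, monotonicity gives $\mathbb P(K=k)\le f_{\lceil\kappa/2\rceil}=e^{-(4+o(1))L}$. For $k>3\kappa$, we have $\mathbb P(K=k)\le1/k!\le e^{-(2+o(1))L}$. There are $M=e^{o(L)}$ values of $k$, so summing gives $\ln P_M=-(3^{1/3}+o(1))L$.

Finally, for each $\epsilon>0$, the same estimates give $c>0$ such that the values $k\ge1$ with $|k/\kappa-3^{1/3}|>\epsilon$ have total probability at most $e^{-(3^{1/3}+c)L}=o(P_M)$ for large $M$. Since $3^{1/3}\kappa=(3M^2/\ln M)^{1/3}$, this proves the claim about $K$.

\end{document}
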